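# A RANDOMIZED JACOBIAN-FREE NEWTON METHOD FOR DIAGONALLY DOMINANT SYSTEMS, WITH COST SUBPOLYNOMIAL IN THE CONDITION NUMBER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a randomized parallel inexact Newton method that uses only function values. Suppose that the Jacobian is strictly row diagonally dominant with positive diagonal, and that κ bounds the ratio of its maximum norm to its margin of dominance. The Jacobian may be dense and nonsymmetric. A Newton direction with relative residual η is then found with an expected $2^{O(\sqrt{\log\kappa})}(\log n)^{O(1)}\log(2/\eta)$ evaluations. In high dimension every deterministic method needs a number of order $\kappa\log(1/\eta)$ in the worst case. The bound extends to Jacobians preconditioned by a convergent multisplitting, with an extra factor polynomial in its transient growth in the maximum norm. For Lipschitz Jacobians the convergence is locally quadratic. If the dominance, norm and Lipschitz bounds hold everywhere, the convergence is global, and the number of outer steps is of the order of the square root of the usual bound for damped Newton methods. A lower bound shows that this square root cannot be improved in high dimension.

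**Key words.** inexact Newton method, multisplittings, finite differences, randomized preconditioning, diagonal dominance, evaluation complexity.

## 1. Introduction

When derivatives are unavailable, the cost of a Newton method is governed by the function evaluations spent on its linear systems. We study this cost for two problems.

*Problem 1: Nonlinear Equations.* Find $x^*$ with $g(x^*)=0$, where $g:\mathbb R^n\to\mathbb R^n$ has Jacobian $H(x)$.

*Problem 2: Unconstrained Optimization.* Minimize $f$, which has gradient $g$ and positive definite Hessian $H$.

An inexact Newton method [7] computes directions satisfying

$$\|g(x_k)+H(x_k)d_k\|\le\eta_k\|g(x_k)\|. \tag{1}$$

Huang and O'Leary [10] obtain $d_k$ from a Krylov multisplitting (KMS) iteration, with difference quotients in place of products by $H$. Building on Brown [3], they prove local quadratic convergence (their Theorem 3.2), and they add a line search for global convergence (their Theorem 3.3). A single direction may take on the order of $n$ Krylov steps, and no count is given for the global phase. We improve both points, under quantitative hypotheses of the kind that make a multisplitting converge.

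Throughout, $n\ge2$, $\|\cdot\|$ is the maximum norm or the induced matrix norm, and $\log$ has base 2. The letter $C$ denotes sufficiently large absolute constants. Arithmetic is exact, and the parameters in our hypotheses are known to the algorithms. A *round* consists of at most $p$ simultaneous evaluations.

For $\nu\ge1$, $\sigma>0$ and $\kappa\ge2$, let $\mathcal A(\nu,\sigma,\kappa)$ be the set of matrices with

$$\|A\|\le\kappa\sigma,\qquad \|(A+\lambda I)^{-1}\|\le\frac{\nu}{\lambda+\sigma}\quad\text{for all }\lambda\ge0. \tag{2}$$

There are two basic cases. The first is diagonal dominance with margin $\sigma$:

$$a_{ii}-\sum_{j\ne i}|a_{ij}|\ge\sigma\quad\text{for all }i. \tag{3}$$

Looking at a largest component of $v$ gives $\|(A+\lambda I)v\|\ge(\lambda+\sigma)\|v\|$, so we may take $\nu=1$ [20].

The second is a multisplitting [18]. Given splittings $A=M_l-N_l$ and nonnegative diagonal weights $D_l$ with sum $I$, put

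$$G=\sum_lD_lM_l^{-1},\qquad B=\sum_lD_lM_l^{-1}N_l=I-GA.$$

If the multisplitting converges, then $\|B^k\|\le\nu(1-\sigma)^k$ for some $\nu\ge1$ and $\sigma\in(0,1)$. The Neumann series then shows that $GA\in\mathcal A(\nu,\sigma,(1+\nu)/\sigma)$. We regard such a $G$ as fixed and given, and absorb it by replacing $g$ with $Gg$. Under (3) no preconditioner is needed.

Our bounds are expressed through

$$W=2^{C\sqrt{\log\kappa}}\,(\nu\log n)^C,$$

which grows more slowly than any power of $\kappa$. Let $\gamma$ be a Lipschitz constant for $H$.

1. If $H(x^*)\in\mathcal A(\nu,\sigma,\kappa)$, we obtain local quadratic convergence with an expected $W\log(2/\eta_k)$ evaluations in step $k$ (Theorem 3.1). Even for $\nu=1$, every deterministic method needs a number of order $\min\{\sqrt n,\kappa\log(1/\eta_k)\}$ in the worst case (Theorem 6.1).
2. Suppose that $H(x)$ satisfies (3) and $\|H(x)\|\le\kappa\sigma$ everywhere, and put $K=\gamma\|g(x_0)\|/\sigma^2$. Then the quadratic phase is reached after an expected $O(W\sqrt K\log(K+2))$ evaluations (Theorem 3.2). In high dimension, on the order of $\min\{\sqrt K,\kappa\}$ rounds are necessary, even for randomized parallel methods with exact Jacobians (Theorem 6.2).

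Some hypothesis on the matrix is unavoidable. Without transposed products, even well conditioned systems can require on the order of $n$ products [8]. Sparse Jacobians can be recovered from few evaluations [6]. Methods that reuse a full derivative matrix, such as the near-optimal convex method of [21], pay for at least one such matrix, which costs $n$ evaluations in the dense case.

The closest linear results known to us are those of Cohen et al. [4] and Ahmadinejad et al. [1]. They solve nonsymmetric diagonally dominant and M-matrix systems in almost linear time, but they read the entries of the matrix. The recovery of structured preconditioners in [11] concerns symmetric matrices. We know of no earlier bound, subpolynomial in $\kappa$ and polylogarithmic in $n$, for dense nonsymmetric systems accessed only through products $Av$.

For the global phase, damped Newton methods take $O(K)$ steps [19]. Smaller exponents are known for operators that are monotone in the Euclidean sense, beginning with [15], but (3) does not imply that property.

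Several ingredients are borrowed. Correcting a residual with a sampled inverse goes back to Halton [9], and the reuse of samples across shifted problems is studied in [12]. Decreasing shifts are combined with sketches in [13], and a recursion with a similar balance of depth and branching appears in [4]. Our sampler is a form of precision sampling [2], with the binary tests of [5]. The outer iteration is pseudo-transient continuation [14], with implicit steps computed by Newton's method as in [15]. The new element is a recursion in which solvers already built are used to sample the rows of resolvent quotients, and those samples form the next solver.

In §2 we construct the linear solver. Problems 1 and 2 are treated in §3 and §4. Section 5 gives examples of the hypotheses, and §6 gives the lower bounds.

## 2. A Sampled Algorithm for the Newton Equation

Let $A\in\mathcal A(\nu,\sigma,\kappa)$. We have access to a fixed, possibly nonlinear, map $v\mapsto[Av]$ such that

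$$\|[Av]-Av\|\le\xi\|v\|. \tag{4}$$

One use of this map is called a *product*. It also gives a product with $A+\lambda I$, with the same error.

For a random matrix $X$ define

$$\|X\|_{\rm E}=\sup_{\|v\|\le1}\mathbb E\|Xv\|,$$

where $v$ is not random. This quantity satisfies the triangle inequality and equals $\|X\|$ for constant $X$. Conditioning on $Y$ gives the first inequality below, and summing over columns gives the second:

$$\|XY\|_{\rm E}\le\|X\|_{\rm E}\|Y\|_{\rm E}\ \ \text{for independent }X,Y,\qquad \mathbb E\|X\|\le n\|X\|_{\rm E}. \tag{5}$$

### 2.1. Sampling a Matrix from Its Products

A few products cannot determine a dense matrix in the usual norm, but they can do so in $\|\cdot\|_{\rm E}$.

**LEMMA 2.1.** *Let $0<\delta\le1/2$. For some $\ell=O(\log(n/\delta))$ there are a random family of $O(\ell^4\delta^{-3})$ test vectors, each of norm at most $2^\ell$, and a decoding rule with the following property. Let $\|P\|\le1$, and let the images of the test vectors under $P$ be given with errors of norm at most $\delta/60$. The errors may depend on the random choices. Then the rule returns a matrix $\hat P$ with $O(\ell^3\delta^{-3})$ nonzeros per row and $\|\hat P-P\|_{\rm E}\le\delta$.*

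*Proof.* Put

$$\tau=\delta/60,\qquad s=\lceil52\ell/\delta^2\rceil,\qquad w=\lceil16(2+2\tau^{-1}\ln n+\ell)\rceil,$$

where $\ell$ is the least odd positive integer for which $36n^3s2^{-\ell}\le\delta$. Define

$$\psi(y)=\operatorname{sign}(y)\,\min\{(|y|-1)_+,1\}/\ln2 .$$

Both the modulus and the Lipschitz constant of $\psi$ are at most $3/2$. If $|a|\le1$ and $u$ is uniform on $(0,1]$, then

$$\mathbb E\,\psi(a/u)=a\int_1^\infty\psi(y)y^{-2}\,dy=a,\qquad \mathbb E\,\psi(a/u)^2\le\tfrac32|a|. \tag{6}$$

We make $s$ independent trials. In each trial, draw independent uniform $u_1,\dots,u_n$. Also draw $\ell$ independent partitions of the indices, each placing every index independently and uniformly in one of $w$ buckets. For each bucket, take the test vector with entries $1/u_j$ on the bucket and zero elsewhere. For each binary position, also take its restriction to the indices having digit 1 in that position. If any $u_j$ in any trial is below $2^{-\ell}$, use no test vectors and return zero.

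Rows are decoded separately. Fix a row $a$ of $P$ and a trial, and put $y_j=a_j/u_j$. The data give, within $\tau$, the sum of the $y_j$ over each bucket and over each of its restrictions. Each bucket *nominates* the index, if there is one, whose digits are 1 exactly where the restricted sums exceed $1/2$ in modulus. For nominated $j$, let $\hat y_j$ be the median of the $\ell$ computed sums for the buckets containing $j$. For other $j$, put $\hat y_j=0$. The entry $\hat a_j$ is the average of $\psi(\hat y_j)$ over the trials. The counts in the statement follow.

A sum $Y$ of independent variables in $[0,1]$ satisfies $\mathbb Ee^Y\le e^{(e-1)\mathbb EY}$. Hence

$$\Pr(Y\ge2\mathbb EY+\ell)\le e^{-\ell}. \tag{7}$$

Apply this to $Y=\sum_k\min\{|y_k|/\tau,1\}$. Splitting each expectation at $u_k=1/n$ gives $\mathbb EY\le1+\tau^{-1}\ln n$. Thus $Y\le w/16$, except with probability $e^{-\ell}$.

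Call a partition *quiet* for $j$ if the other members of the bucket of $j$ satisfy $\sum|y_k|\le\tau$. Given $u$ with $Y\le w/16$, Markov's inequality shows that a partition fails to be quiet with probability at most $1/16$. So a majority of the partitions are quiet for $j$, except with probability $2^\ell16^{-\ell/2}=2^{-\ell}$.

Suppose that this holds for every $j$. Then each $j$ with $|y_j|>1$ is nominated, and each nominated $j$ has $|\hat y_j-y_j|\le2\tau$. Therefore $|\psi(\hat y_j)-\psi(y_j)|\le3\tau$, and this difference vanishes when $|y_j|<1/2$.

Over all trials, the expected number of entries with $|y_j|\ge1/2$ is at most $2s$. By (7) the number is at most $5s$, except with probability $e^{-\ell}$. In that case, replacing every $\hat y_j$ by $y_j$ changes $\hat a$ by at most $15\tau=\delta/4$ in the 1-norm.

Now fix $\|v\|\le1$. By (6) and Bernstein's inequality, the average over the trials of $\sum_j\psi(y_j)v_j$ is within $\delta/4$ of $\sum_ja_jv_j$, except with probability $2e^{-s\delta^2/52}\le2e^{-\ell}$.

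The exceptional events for all rows and trials, together with the event of a small $u_j$, have probability at most $6n^2s2^{-\ell}$. Outside them $\|(\hat P-P)v\|\le\delta/2$, and this norm never exceeds $3n$. Its expectation is therefore at most $\delta$. □

### 2.2. Shifts, Cycles and Solvers

Choose $\beta\ge4\nu$, and put

$$\delta=\beta^{-6},\qquad\omega=1+\frac1{4\nu},\qquad L=\log(n\kappa\beta).$$

Let $J$ and $m$ be the least integers with $\omega^J\ge2\kappa/\delta$ and $\omega^m\ge\beta$. For $0\le i\le J$ define

$$t_i=\sigma\omega^{J-i},\qquad A_i=A+(t_i-\sigma)I,\qquad i'=\max\{i-m,0\},\qquad D(i)=\lceil i/m\rceil .$$

Then $A_J=A$, $\|A_i^{-1}\|\le\nu/t_i$ and $\|I-A_0/t_0\|\le\delta$. Also

$$J=O(\nu L),\qquad D(J)\le\frac{\log\kappa}{\log\beta}+8. \tag{8}$$

The matrices to be sampled are $Q_i=A_i^{-1}A_{i'}$. They satisfy

$$Q_i=I+(t_{i'}-t_i)A_i^{-1},\qquad Q_i^{-1}=A_iA_{i'}^{-1}=I-(t_{i'}-t_i)A_{i'}^{-1}. \tag{9}$$

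Since $t_{i'}\le2\beta t_i$, we have bounds that do not involve $\kappa$:

$$\|Q_i\|\le2\nu\beta\le\beta^2/2,\qquad\|Q_i^{-1}\|\le1+\nu\le\beta/2. \tag{10}$$

A *sample* of $Q_i$ is a random matrix $\hat Q$ with $\|\hat Q-Q_i\|_{\rm E}\le\delta\beta^2$. It satisfies $\|\hat Q\|_{\rm E}\le\beta^2$.

> **A Sweep for $A_ix=b$**
>
> Given matrices $\hat Q_1,\dots,\hat Q_T$ and inner procedures $Z_1,\dots,Z_T$, set $x_0=0$.
>
> For $l=1,\dots,T$, set $x_l=x_{l-1}+Z_l\big(\hat Q_l(b-[A_ix_{l-1}])\big)$.
>
> Return $x_T$.

The *cycle* of level 0 returns $b/t_0$. A cycle of level $i\ge1$ is a sweep with $T=2$, in which the $\hat Q_l$ are samples of $Q_i$ and the $Z_l$ are cycles of level $i'$. Its recursion has height $D(i)$. Since $x_0=0$ needs no product, it uses $2^{D(i)}-1$ products.

The *solver* $S_0$ is the cycle of level 0. For $i\ge1$, the solver $S_i$ is a sweep with $T=R:=\lceil\log(32nJ)\rceil$, in which $\hat Q_l=I$ and the $Z_l$ are cycles of level $i$.

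Every position in the recursion receives its own sample. The samples are drawn once, after which $S_i$ is a fixed map. We call it *valid* if

$$\|b-A_iS_i(b)\|\le\tfrac14\|b\|\quad\text{for every }b.$$

**LEMMA 2.2.** *If the samples in $S_i$ are independent and $\xi\le\sigma(n\kappa\beta)^{-C}$, then $S_i$ is valid with probability at least $1-1/(2J)$.*

*Proof.* First suppose that products are exact, so that all procedures are linear. Step $l$ of a sweep for $A_j$ multiplies the residual by $F_l=I-A_jZ_l\hat Q_l$.

We claim that the residual matrix $E$ of every cycle satisfies $\|E\|_{\rm E}\le\delta$. This holds at level 0. At level $j\ge1$, write $A_{j'}Z_l=I-E_l$. By (9),

$$F_l=Q_j^{-1}(Q_j-\hat Q_l)+Q_j^{-1}E_l\hat Q_l .$$

The induction hypothesis, (5) and (10) give $\|F_l\|_{\rm E}\le\delta\beta^3$. The two steps are independent, so

$$\|F_2F_1\|_{\rm E}\le\delta^2\beta^6=\delta .$$

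This proves the claim. By (5), the residual matrix of $S_i$ has expected norm at most $n\delta^R\le1/(32J)$. Its norm is therefore at most $1/8$, except with probability $1/(4J)$.

We now account for the errors in the products, treating them at first as free vectors. In a sweep for $A_j$, let $r_l=b-A_jx_l$ be the true residual and let $e_l=[A_jx_l]-A_jx_l$. Then

$$r_l=F_lr_{l-1}+(I-F_l)e_{l-1}+Q^{-1}c_l. \tag{11}$$

Here $c_l$ is the contribution of the errors committed inside $Z_l$ to the final residual of $Z_l$. The matrix $Q$ is $Q_j$ in a cycle and $I$ in the outermost sweep. In both cases $\|F_l\|_{\rm E}\le1$.

Thus every residual in the recursion is a linear combination of the input and of earlier errors, with random matrices as coefficients. For a procedure of height $D$, we bound these coefficients in $\|\cdot\|_{\rm E}$ by induction on $D$. In each product below, different factors depend on disjoint sets of samples, so (5) applies.

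(a) *The coefficient of an error in one of the procedure's own residuals is bounded by $\beta^D$.* By (11) it is a product of later matrices $F_l$ with one further term. That term is either some $I-F_l$, or $Q^{-1}$ times a coefficient of the same kind at height $D-1$.

(b) *The coefficient of the input in any residual of the recursion is bounded by $\beta^{2D}$.* Each descent into an inner procedure contributes some matrices $F_l$ and one matrix $\hat Q_l$.

(c) *The coefficient of an error in any residual is bounded by $\beta^{3D}$.* For the procedure's own residuals use (a). If the error and the residual belong to the same inner procedure, use induction. Otherwise the error reaches the residual through an input $\hat Q_l(r_{l-1}-e_{l-1})$. Then (a) and (b) give the bound $\beta^{2(D-1)}\beta^2\beta^D$.

By (8), the height of $S_i$ satisfies $\beta^D\le\kappa\beta^9$. Its execution involves $N=O(R2^{D(J)})$ residuals and fewer than $N$ errors. By (5) and Markov's inequality, except with probability $1/(4J)$, all the coefficients have ordinary norm at most

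$$\Gamma=4JN^2n(\kappa\beta^9)^3.$$

Both $N$ and $\Gamma$ are polynomially bounded in $n\kappa\beta$, so we may assume that $\xi\le\sigma/(32\nu N\Gamma^2)$.

Fix samples outside the two exceptional events, and let $b$ be any input to $S_i$. We show, in order of execution, that all residuals have norm at most $2\Gamma\|b\|$. As long as this holds, each vector $x_l=A_j^{-1}(r_0-r_l)$ has norm at most $4\nu\Gamma\|b\|/\sigma$. By (4), the errors then contribute at most

$$N\Gamma\xi\cdot4\nu\Gamma\|b\|/\sigma\le\|b\|/8$$

to the next residual. This closes the induction. The final residual has norm at most $\|b\|/8+\|b\|/8$. □

### 2.3. Building the Solvers

Let $S$ be a valid solver for $A_{j-1}$ or for $A_j$. Since $t_{j-1}-t_j\le t_{j-1}/(4\nu)$, in either case

$$\|b-A_jS(b)\|\le\big(\tfrac14+\tfrac5{16}\big)\|b\|=\tfrac9{16}\|b\|.$$

*Refinement* is the iteration $x\leftarrow x+S(b-[A_jx])$, started at zero. Put $\xi'=\nu\xi/\sigma$, and suppose that $\xi'\le1/16$. If $r=b-A_jx$, the error in $[A_jx]$ is at most $\xi'(\|b\|+\|r\|)$. The next residual therefore has norm at most $\frac34\|r\|+2\xi'\|b\|$. After $k$ steps,

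$$\|b-A_jx\|\le\big((3/4)^k+8\xi'\big)\|b\|. \tag{12}$$

> **The Sampled Algorithm for $Ad=b$**
>
> For $i=1,\dots,J$, build $S_i$ as follows. For each sample of a matrix $Q_j$ that $S_i$ requires:
>
> - Draw fresh test vectors as in Lemma 2.1.
> - Apply $P=Q_j/\beta^2$ to them by (9), using $\lceil CL\rceil$ steps of refinement with $S_{j-1}$.
> - Take $\beta^2\hat P$ as the sample.
>
> Compute $d$ by $\lceil\log_{4/3}(4/\eta)\rceil$ steps of refinement with $S_J$.
>
> If $\|b-[Ad]\|\le\frac34\eta\|b\|$, return $d$. Otherwise start again.

**THEOREM 2.3. Cost of One Direction.** *Let $A\in\mathcal A(\nu,\sigma,\kappa)$, $\beta\ge4\nu$, $0<\eta<1$ and $\xi\le\eta\sigma(n\kappa\beta)^{-C}$. The algorithm stops with probability one, and its output satisfies $\|b-Ad\|\le\eta\|b\|$. With $p$ processors, the expected number of rounds is*

$$O\Big(\kappa^{1/\log\beta}\Big(\frac{\nu L^9\beta^{18}}p+\nu L^3+L\log\frac2\eta\Big)\Big). \tag{13}$$

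*For $\beta=\max\{4\nu,2^{\sqrt{\log\kappa}}\}$, the expected number of products is at most $W\log(2/\eta)$, and the expected number of other operations is at most $nW\log(2/\eta)$.*

*Proof.* The solver $S_0$ is valid. Condition on valid solvers $S_0,\dots,S_{i-1}$, and consider stage $i$.

The test vectors have norm at most $2^\ell$, with $\ell=O(L)$. By (12) and the bound on $\xi$, refinement leaves residuals of norm at most $\delta/60$. Since $(t_{j'}-t_j)\|A_j^{-1}\|\le\beta^2$, the images under $P$ have errors at most $\delta/60$. So Lemma 2.1 produces samples.

Each sample is a function of its own random choices alone, because the earlier solvers and the map (4) are fixed. The samples are thus conditionally independent, and Lemma 2.2 applies. It follows that all the solvers are valid with probability at least $1/2$.

We have $\xi'\le\eta/32$. If $S_J$ is valid, (12) gives a true relative residual of at most $\eta/2$, and the final test is passed. Conversely, whenever the test is passed, the true residual satisfies

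$$\|r\|\le\tfrac34\eta\|b\|+\xi'(\|b\|+\|r\|),$$

so $\|r\|\le\eta\|b\|$. The expected number of attempts is at most two.

It remains to count one attempt. Note that $R=O(L)$. One test vector for $Q_j$ costs $O(L^22^{D(j)})$ products, so one sample costs $O(L^6\beta^{18}2^{D(j)})$. The solver $S_i$ contains $R\,2^{D(i)-D(j)+1}$ samples of $Q_j$, for each of $D(i)=O(L)$ values of $j$. The factors $2^{D(j)}$ cancel. Hence stage $i$ costs $O(L^8\beta^{18}2^{D(i)})$ products.

Within a stage, all test vectors can be processed independently, each by a chain of $O(L^22^{D(i)})$ products. There are $O(\nu L)$ stages, and the last refinement takes $O(L2^{D(J)}\log(2/\eta))$ products. With (8) this gives (13).

Forming the test vectors, decoding, and applying the sparse samples take $n(\beta L)^{O(1)}$ operations per product. For the stated $\beta$ we have $\kappa^{1/\log\beta}\le2^{\sqrt{\log\kappa}}$, and the last assertions follow on taking $p=1$. □

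A larger $\beta$ trades evaluations for fewer synchronizations. Fix $\varepsilon\in(0,1)$, and take $\beta=\max\{4\nu,\kappa^\varepsilon\}$ and $p\ge\beta^{18}L^6$. Then (13) is $O(2^{1/\varepsilon}(\nu L^3+L\log(2/\eta)))$. From now on we use the $\beta$ specified in Theorem 2.3.

## 3. Sampled Truncated-Newton for Nonlinear Equations

We form products by the difference quotient

$$[H(x)v]=\|v\|\,\frac{g(x+hv/\|v\|)-g(x)}h,\qquad[H(x)0]=0 .$$

If $\|H(x)-H(y)\|\le\gamma\|x-y\|$, then (4) holds with $\xi=\gamma h/2$. Each product costs one new evaluation. The iterations below stop if they reach an exact zero.

**THEOREM 3.1. Local Convergence Conditions.** *Let $g(x^*)=0$ and $H(x^*)\in\mathcal A(\nu,\sigma,\kappa)$. Let $H$ be $\gamma$-Lipschitz on the ball of radius $\sigma/(2\nu\gamma)$ about $x^*$, and let $\|x_0-x^*\|\le\sigma/(4\nu\gamma)$. Set $x_{k+1}=x_k+d_k$, where the Sampled Algorithm computes $d_k$ with*

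$$\eta_k=\frac{\gamma\|g(x_k)\|}{8\kappa^2\sigma^2},\qquad0<h_k\le\frac{\eta_k\sigma}{\gamma(n\kappa\nu)^C}.$$

*Then, with probability one, the iterates are well defined, converge to $x^*$, and satisfy*

$$\|x_{k+1}-x^*\|\le\frac{2\nu\gamma}\sigma\|x_k-x^*\|^2 .$$

*Given $x_k$, step $k$ uses an expected number of at most $W\log(2/\eta_k)$ evaluations of $g$.*

*Proof.* In the ball, $\|H(x)-H(x^*)\|\le\sigma/(2\nu)$. A Neumann series gives $H(x)\in\mathcal A(2\nu,\sigma,2\kappa)$, and we run the algorithm with these parameters.

Put $e=x_k-x^*$, and suppose that $\|e\|\le\sigma/(4\nu\gamma)$. Then $\|g(x_k)\|\le2\kappa\sigma\|e\|$, so $\eta_k<1$ and all evaluation points lie in the ball. Theorem 2.3 gives (1) and the cost.

The residual $r=g(x_k)+H(x_k)d_k$ satisfies $\|r\|\le\gamma\|e\|^2/2$. Moreover,

$$H(x_k)(e+d_k)=\big(H(x_k)e-g(x_k)\big)+r,$$

and the term in parentheses also has norm at most $\gamma\|e\|^2/2$. Hence $\|e+d_k\|\le(2\nu\gamma/\sigma)\|e\|^2\le\|e\|/2$, and induction completes the proof. □

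For global convergence we use a shift in place of a line search. Write $K_k=\gamma\|g(x_k)\|/\sigma^2$.

> **A Shifted Inexact Newton Method**
>
> While $K_k>1/4$, perform an outer step:
>
> - Set $t=2\sigma\sqrt{K_k}$, $\varphi(y)=g(y)+(t-\sigma)(y-x_k)$ and $y=x_k$.
> - While $\|\varphi(y)\|>\sigma\|g(x_k)\|/(4t)$, update $y$ by a full inexact Newton step for $\varphi$, with tolerance $\eta=\gamma\|\varphi(y)\|/t^2$.
> - Set $x_{k+1}=y$.
>
> Thereafter set $t=\sigma$, and take full inexact Newton steps for $g$ with $\eta=K_k$.
>
> Compute every direction by the Sampled Algorithm, with $0<h\le\eta t/(\gamma(n\kappa)^C)$.

**THEOREM 3.2. Global Convergence Conditions.** *Let $H$ be $\gamma$-Lipschitz on $\mathbb R^n$. Suppose that every $H(x)$ satisfies (3) and $\|H(x)\|\le\kappa\sigma$. Let $x_0$ be arbitrary, and put $K=K_0$. With probability one the iterates converge to the unique zero of $g$.*

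*There are at most $8\sqrt K$ outer steps, each containing $O(\log\log(K+4))$ Newton steps. Together they use an expected $O(W\sqrt K\log(K+2))$ evaluations, where $\nu=1$ in $W$. Afterwards,*

$$\|g(x_{k+1})\|\le\frac{2\gamma}{\sigma^2}\|g(x_k)\|^2,$$

*and step $k$ uses an expected number of at most $W\log(2/K_k)$ evaluations.*

*Proof.* Every Jacobian of $\varphi$ is diagonally dominant with margin $t$ and has norm at most $\kappa t$. So it lies in $\mathcal A(1,t,\kappa)$, and Theorem 2.3 applies. An average of these Jacobians along a segment has the same margin, and therefore

$$\|\varphi(y)-\varphi(z)\|\ge t\|y-z\|. \tag{14}$$

Suppose that $\eta=\gamma\|\varphi(y)\|/t^2\le1/4$. The computed step has $\|d\|\le(1+\eta)\|\varphi(y)\|/t$. Thus

$$\|\varphi(y+d)\|\le\eta\|\varphi(y)\|+\tfrac\gamma2\|d\|^2\le2\eta\|\varphi(y)\|, \tag{15}$$

and the next tolerance is at most $2\eta^2$. Each outer step starts with $\eta=1/4$, so its inner loop terminates.

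On exit, (14) gives $t\|y-x_k\|\le\|g(x_k)\|+\|\varphi(y)\|$. Consequently

$$\|g(y)\|\le\|\varphi(y)\|+(t-\sigma)\|y-x_k\|\le\Big(1-\frac\sigma t\Big)\|g(x_k)\|+2\|\varphi(y)\|\le\Big(1-\frac\sigma{2t}\Big)\|g(x_k)\|.$$

Hence $K_{k+1}\le K_k-\frac14\sqrt{K_k}$, which implies $\sqrt{K_{k+1}}\le\sqrt{K_k}-\frac18$. This bounds the number of outer steps.

Within an outer step, $\log(1/(2\eta))$ starts at 1 and at least doubles with each Newton step. Whenever a step is taken, the loop test shows that this quantity is below $\log(16\sqrt K)$. This bounds the number of Newton steps. It also shows that their values of $\log(2/\eta)$ sum to at most $6\log(16\sqrt K)$. Theorem 2.3 now gives the expected cost.

Once $K_k\le1/4$, inequality (15) applies with $\varphi=g$ and $t=\sigma$. It gives the quadratic estimate and $g(x_k)\to0$. By (14) for $g$, the iterates form a Cauchy sequence and the zero is unique. □

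## 4. Sampled Truncated-Newton for Unconstrained Optimization

Difference quotients of a gradient do not define a symmetric matrix. This is the obstacle to a convergence proof for the conjugate gradient variant in [10, §4.2]. Condition (4) requires neither symmetry nor linearity, so both theorems of §3 apply unchanged to $g=\nabla f$.

Under the hypotheses of Theorem 3.2, Gershgorin's theorem shows that all eigenvalues of $H(x)$ are at least $\sigma$. The limit is therefore the global minimizer, and

$$f(x_k)-f(x^*)\le\frac{n}{2\sigma}\|g(x_k)\|^2 .$$

No values of $f$ are needed.

## 5. Multisplitting Examples

**Example 1.** Let

$$g_i(x)=\sum_jc_{ij}(x_i-x_j)+q_i(x_i),$$

where $c_{ij}\ge0$ and each $q_i'$ is bounded, $\gamma$-Lipschitz and at least $\sigma$. The coupling may be dense and nonsymmetric, as in nonlocal transport with reaction. Theorem 3.2 applies. For $x_0=0$, the number $K$ does not depend on the $c_{ij}$. Stronger coupling slows the Jacobi splitting, but it enters our bound for the global phase only through $2^{C\sqrt{\log\kappa}}$.

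**Example 2.** O'Leary and White [18] proved the following. If a matrix has a nonnegative inverse and each splitting is weak regular, meaning $M_l^{-1}\ge0$ and $M_l^{-1}N_l\ge0$, then $B$ has spectral radius below one. Here $B\ge0$, but its transient growth $\nu$ may be large. A diagonal scaling removes this growth. The continuation argument of [1] lets us find the scaling from products alone.

**PROPOSITION 5.1.** *Let $A=I-B$, where $B\ge0$ has spectral radius below one, and let $\|A^{-1}\|\le\kappa_0$ with $\kappa_0\ge2$. Suppose that (4) holds with $\xi\le(n\kappa_0)^{-C}$. An expected $2^{C\sqrt{\log\kappa_0}}(\log n)^C$ products suffice to find a positive diagonal matrix $V$ such that $V^{-1}AV$ has norm at most 2 and satisfies (3) with margin $1/(6\kappa_0)$.*

*Proof.* The Neumann series gives $\|B\|\le\kappa_0$ and, entrywise,

$$(1+\lambda)^{-1}I\le(A+\lambda I)^{-1}\le A^{-1}\qquad(\lambda\ge0).$$

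Call a vector $v$ *good for $\lambda$* if $\|\mathbf 1-(A+\lambda I)v\|\le1/2$. Its entries then lie between $1/(2+2\lambda)$ and $3\kappa_0/2$. The vector $\mathbf 1/\lambda$ is good for $\lambda=4\kappa_0$.

Suppose that $v$ is good for some $\lambda\le4\kappa_0$, and put $V=\operatorname{diag}(v)$. The matrix $V^{-1}(A+\lambda I)V$ has nonpositive off-diagonal entries, diagonal entries at most $1+\lambda$, and row sums at least $1/(3\kappa_0)$. So it satisfies (2) with $\nu=1$ and $\kappa=O(\kappa_0^2)$. The condition number of $V$ is also $O(\kappa_0^2)$. By Theorem 2.3 we can solve systems with $A+\lambda I$ to relative residual $1/(16\kappa_0)$, at a cost of the stated form.

Use these solves to correct residuals in the system $(A+\frac\lambda2I)v'=\mathbf 1$, starting from zero. An exact correction multiplies the residual by $T=\frac\lambda2(A+\lambda I)^{-1}$.

Let $\|\cdot\|_*$ be the maximum norm weighted by $v^*=A^{-1}\mathbf 1$, whose entries lie in $[1,\kappa_0]$. Since $(A+\lambda I)v^*\ge\lambda v^*$, we have $\|T\|_*\le1/2$. The errors of the solve and of the product are multiplied by $I-T$. Including them, the next residual satisfies

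$$\|r_+\|_*\le\tfrac34\|r\|_*+2\xi\kappa_0^2 .$$

Thus $O(\log\kappa_0)$ corrections give a vector that is good for $\lambda/2$.

After $O(\log\kappa_0)$ halvings, $\lambda\le1/(6\kappa_0)$. Then $Av\ge\frac14\mathbf 1$, and $V=\operatorname{diag}(v)$ has the required properties. □

Difference quotients at a point close enough to $x^*$ satisfy (4) for $A=H(x^*)$ with the accuracy required here. We can therefore find $V$ and apply Theorem 3.1 to $y\mapsto V^{-1}g(Vy)$, with $\nu=1$ and $\kappa=12\kappa_0$. This covers preconditioning by any multisplitting of the Jacobian at $x^*$ of the kind in Example 2.

## 6. Worst-Case Examples

The first example uses a resisting oracle in the manner of [17]. It shows that, in high dimension, no deterministic method has a better guarantee than the unaccelerated splitting. This includes every KMS variant that learns about the matrix only from evaluations.

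**THEOREM 6.1.** *Let $0<\sigma<1$ and $n\ge(m+2)^2$. For every deterministic method that evaluates $g$ at $m$ points and returns $d$, there is a map $g(x)=(I-B)x-e_1$ with $\|B\|\le1-\sigma$ for which*

$$\|g(d)\|\ge(1-\sigma)^{m+1}\|g(0)\|.$$

*Proof.* Put $\theta=1-\sigma$ and $u_0=s_0=e_1$. Choose disjoint sets $I_1,\dots,I_{m+1}$ of $m+2$ indices each, avoiding index 1. Let $v_1,\dots,v_m$ be the evaluation points, and put $v_{m+1}=d$.

When $v_k$ is presented, choose $u_k$ supported on $I_k$, orthogonal to $v_1,\dots,v_k$, and with $\|u_k\|_1=1$. Put $s_k=\operatorname{sign}(u_k)$, and define

$$B=\theta e_1e_1^T+\theta\sum_{k=1}^{m+1}s_ku_{k-1}^T .$$

Then $\|B\|\le\theta$. The vector $Bv_k$ involves only choices already made, so the answers are consistent.

The zero of $g$ is $x^*=\sigma^{-1}\sum_{k=0}^{m+1}\theta^ks_k$. Hence

$$\|g(d)\|\ge\sigma\|d-x^*\|\ge\sigma|u_{m+1}^T(d-x^*)|=\theta^{m+1}.\qquad\square$$

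The second example hides a chain behind random signs, as in the parallel lower bound of [16].

**THEOREM 6.2.** *Let $\sigma,\gamma,\rho>0$ and $K=\gamma\rho/\sigma^2$. Suppose that*

$$N=\big\lfloor\min\{\sqrt K,\kappa\}/17\big\rfloor\ge1,\qquad n\ge CN^3\log(2pN).$$

*Consider a randomized method that makes fewer than $N$ rounds of $p$ queries, each returning $g$ and $H$. There is a map $g$ satisfying the hypotheses of Theorem 3.2, with $\|g(0)\|=\rho$, for which the output $x$ has $\|g(x)\|>\rho/2$ with probability at least $3/4$.*

*Proof.* Put $a=\rho/\sigma$, $\lambda=8N\sigma$ and $\tau=a/(16N)$.

Let $\chi$ be the odd function whose derivative is 1 on $[0,a]$, falls linearly to 0 on $[a,2a]$, and vanishes beyond. Let $\phi$ vanish on $(-\infty,\tau]$, with a derivative that rises linearly from 0 to 1 on $[\tau,2\tau]$ and equals 1 beyond.

Take disjoint sets $I_1,\dots,I_N$ of $w=\lceil2048N^2\ln(4pN^2)\rceil$ indices each, avoiding index 1. Give these indices independent uniform signs $s_i$. Define

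$$z_0(x)=\chi(x_1),\qquad z_k(x)=\frac1w\sum_{i\in I_k}s_i\chi(x_i),$$

$$g_1(x)=\sigma(x_1-a),\qquad g_i(x)=(\lambda+\sigma)x_i-\lambda s_i\phi(z_{k-1}(x))\quad(i\in I_k),$$

and put $g_i(x)=\sigma x_i$ for the remaining indices.

Then $\|g(0)\|=\rho$, condition (3) holds, and $\|H\|\le17N\sigma\le\kappa\sigma$. The Lipschitz constant of $H$ is at most

$$\lambda(1/\tau+1/a)\le136N^2\sigma^2/\rho\le\gamma .$$

The zero of $g$ has $x_i^*=s_iy_k$ on $I_k$, where $y_0=a$ and $y_k=\lambda\phi(y_{k-1})/(\lambda+\sigma)$. These numbers lie in $[0,a]$ and satisfy $y_k\ge y_{k-1}-2\tau-a/(8N)$. Therefore $z_N(x^*)=y_N\ge3a/4$.

Treat the output as a query in round $N$. Let $g^{(k)}$ be $g$ with the terms containing $\phi$ deleted on $I_{k+1},\dots,I_N$. Consider the run in which round $k$ is answered using $g^{(k)}$.

In that run, a query $x$ of round $k$ is independent of the signs on $I_j$ for all $j\ge k$. Since $|\chi|\le2a$, Hoeffding's inequality gives

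$$\Pr(z_j(x)\ge\tau)\le\exp\big(-w/(2048N^2)\big)\le\frac1{4pN^2}.$$

So, with probability at least $3/4$, we have $z_j(x)<\tau$ for every round $k$, every query $x$ of that round, and every $j\ge k$.

On this event $g$ and $g^{(k)}$ agree near each query of round $k$, so the run coincides with the true one. The output then has $z_N(x)<a/16$. Since $z_N$ is 1-Lipschitz, $\|x-x^*\|>a/2$, and (14) gives $\|g(x)\|>\rho/2$. Averaging over the signs yields one fixed $g$ with this property. □

Thus, for $17\le\sqrt K\le\kappa$ and $n$ as in Theorem 6.2, the evaluation count of Theorem 3.2 is optimal up to a factor $O(W\log(K+2))$.

## 7. Conclusions

We have replaced the Krylov iteration of a finite difference Newton method by a recursion on sampled resolvent quotients. Under the stated hypotheses this has three consequences.

1. Local quadratic convergence is retained. For diagonally dominant Jacobians, and for the weak regular multisplittings of Example 2, a direction costs a number of evaluations subpolynomial in $\kappa$ and polylogarithmic in $n$.
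2. No deterministic method can match this cost.
3. Under uniform diagonal dominance the global phase takes $O(\sqrt K)$ outer steps. When $\sqrt K\le\kappa$ and the dimension is high, neither exact Jacobians nor parallel evaluations can lower the exponent.

The bounds are asymptotic. Their exponents have not been optimized, and we make no claim about practical speed or rounding errors. For a general convergent multisplitting, $\nu$ may grow like a power of $n$, and then the local bound may give no gain. It remains open whether $2^{C\sqrt{\log\kappa}}$ can be replaced by a power of $\log\kappa$.
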